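# Correlated Noise Cannot Replace Amplification: Optimal Rates for Private Non-Convex Optimization with Limited Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as DP-FTRL correlate their privacy noise over iterations so that they can do without privacy amplification. We determine how much any method can achieve in this way on smooth non-convex losses. Our setting allows arbitrary noise, server computation and local first-order computation, and lets each of $n$ users participate $E$ times. In high dimension $d$, and up to logarithmic factors, the optimal population gradient norm without amplification is $(\sqrt d/(n\varepsilon\sqrt E))^{1/3}+(\sqrt d/(n\varepsilon))^{1/2}$. With amplification, $\varepsilon\sqrt E$ is replaced by $E$. Thus $E$ secret participations are worth $(E/\varepsilon)^2$ public ones, and no noise correlation closes this gap. One-pass DP-FTRL is minimax optimal among one-pass unamplified methods. If the individual losses are also smooth, the exponents become $1/2$ and $2/3$, and we obtain matching bounds for every intermediate smoothness level.

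## 1 Introduction

Differentially private (DP) stochastic gradient descent [1] owes much of its accuracy to *privacy amplification*: the adversary does not know who contributed to which step. In cross-device federated learning, the server usually cannot provide this secrecy. DP-FTRL [22] and its matrix factorization refinements [11, 12] were designed for that situation. They treat the participation schedule as public and correlate the noise across steps.

Koloskova, McKenna, Charles, Rush and McMahan [23] analyzed gradient descent under such noise, for smooth convex and non-convex objectives, and used their bound to select better factorizations. Behind that work lies a question which an analysis of one algorithm cannot settle. *How well can any method do without amplification, and can a good enough noise correlation make amplification unnecessary?*

For smooth convex losses it can: one pass with tree-correlated noise attains the optimal excess risk up to logarithms [10, 32]. We show that the answer is different for non-convex losses, and we determine the size of the gap. Our contributions are the following.

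- We formulate a class of protocols that contains every matrix mechanism, together with clipping, momentum, variance reduction and local steps.
- We prove lower bounds for this class, with public and with secret participation, for every participation limit $E$.
- We give one method that matches both bounds up to logarithmic factors.

The table lists the resulting optimal values of $\|\nabla F(\hat{\mathbf x})\|$, where $F$ is the population loss. Section 4 gives the precise conditions.

| | Public participation | Secret participation |
|---|---|---|
| Only $F$ is smooth | $\big(\frac{\sqrt d}{n\varepsilon\sqrt E}\big)^{1/3}+\big(\frac{\sqrt d}{n\varepsilon}\big)^{1/2}$ | $\big(\frac{\sqrt d}{nE}\big)^{1/3}+\big(\frac{\sqrt d}{n\varepsilon}\big)^{1/2}$ |
| Every loss is smooth | $\big(\frac{\sqrt d}{n\varepsilon\sqrt E}\big)^{1/2}+\big(\frac{\sqrt d}{n\varepsilon}\big)^{2/3}$ | $\big(\frac{\sqrt d}{nE}\big)^{1/2}+\big(\frac{\sqrt d}{n\varepsilon}\big)^{2/3}$ |

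### 1.1 Related Work

**Correlated noise.** Besides [23], the closest analysis is [9], which separates correlated from independent noise within gradient descent, notably for linear regression. We compare all unamplified methods with amplified ones.

**Private stationary points.** For the empirical loss, noisy gradient descent attains $(\sqrt d/(n\varepsilon))^{1/2}$ [29], and variance reduction improves the exponent to $2/3$ [2, 28]. Lowy, Ullman and Wright [24] improve this further in low dimension by using the exponential mechanism. For the population loss, Arora et al. [2] obtain $n^{-1/3}+(\sqrt d/(n\varepsilon))^{1/2}$ in one pass, which recent work still takes as the benchmark [31]. We show that, in high dimension and in our model, this rate is optimal for one unamplified pass and improvable with more passes. Our method uses a tree of gradient differences, as theirs does.

**Lower bounds.** We borrow the chain of hidden directions from Carmon et al. [8], and the device that confines noise to one link from Arjevani et al. [3]. The privacy argument is a fingerprinting argument [7, 16], applied over adaptive stages in the spirit of [27]. Menart and Nikolov [25] bound the number of calls to a private gradient oracle for convex losses. Our bounds concern the number of users, as a function of how often and how visibly they participate.

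**Reusing data.** Our upper bound combines the generalization properties of DP [5, 13, 21], a reusable holdout [14], and reweighting driven by detected errors, as in [20]. The optimal cost of scalar adaptive queries is studied in [19]. We need vector-valued queries and make no claim about that problem.

## 2 Background

User $i\in[n]$ holds a loss $f(\cdot,z_i)$ on $\mathbb R^d$, where the $z_i$ are drawn independently from a distribution $P$. We seek an $\alpha$-stationary point of $F=\mathbb E_{z\sim P}f(\cdot,z)$, meaning a point with $\|\nabla F(\mathbf x)\|\le\alpha$.

A random variable $\Pi$ computed from the data is $(\varepsilon,\delta)$-DP if $\Pr[\Pi\in O]\le e^\varepsilon\Pr[\Pi'\in O]+\delta$ for every event $O$, whenever $\Pi'$ is computed after replacing one user's loss. We assume $\varepsilon\le1$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Theta$ hides powers of logarithms of the problem parameters.

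A matrix mechanism factors the prefix-sum matrix as $\mathbf B\mathbf C$, draws a Gaussian matrix $\mathbf Z$ scaled to the sensitivity of $\mathbf C$, and runs

$$\mathbf x_{t+1}=\mathbf x_t-\gamma\big[\nabla f(\mathbf x_t,z_{t+1})+(\mathbf b_{t+1}-\mathbf b_t)^\top\mathbf Z\big].\tag{1}$$

Here $\mathbf b_t$ is row $t$ of $\mathbf B$, and $\mathbf b_0=\mathbf 0$. For gradients of norm at most one, the binary tree factorization makes the whole trajectory $(\varepsilon,\delta)$-DP with $\sigma_{\mathbf B}^2:=\max_t\mathbb E\|\mathbf b_t^\top\mathbf Z\|^2=\tilde O(d/\varepsilon^2)$ [22].

## 3 Problem Formulation

We keep two features of (1): losses are accessed through values and gradients, and whatever is sent to the users must be private.

**Definition 3.1 (Protocol).** A protocol has at most $M$ rounds. In round $r$:

1. The server broadcasts a message $\pi_r$ and chooses a set $U_r\subseteq[n]$. It may use all earlier reports, private randomness and unlimited computation.
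2. Each user $i\in U_r$ runs a deterministic program on the input $(i,\pi_1,\dots,\pi_r)$. The program adaptively queries the value and gradient of $f(\cdot,z_i)$ at up to $M$ points, and reports all answers to the server.

A final message contains the output $\hat{\mathbf x}$. Each user belongs to at most $E$ of the sets $U_r$. The sequence $\Pi$ of all messages must be $(\varepsilon,\delta)$-DP. Participation is *public* if $\pi_r$ includes $U_r$, and *secret* if this is not required.

The reports themselves need not be private. Local programs can be randomized through seeds included in the messages.

**Example 3.2 (DP-FTRL).** Iteration (1) is a public protocol with $E=1$, for any factorization. Its multi-epoch versions [11] are public protocols with $E$ equal to the number of epochs.

**Example 3.3 (DP-SGD).** DP-SGD with $E$ secretly shuffled epochs is a secret protocol.

**Example 3.4 (Federated averaging).** Local gradient steps are allowed by step 2. Any server optimizer, and any data-dependent or nonlinear noise, is allowed by step 1.

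## 4 Deriving Optimal Convergence Rates

We normalize the Lipschitz constant, the smoothness of $F$ and the initial gap to one.

**Assumption 4.1 (Individual losses).** Each $f(\cdot,z)$ is differentiable and $1$-Lipschitz, and has a $\kappa$-Lipschitz gradient, where $\kappa\in[1,\infty]$.

**Assumption 4.2 (Population loss).** $F$ has a $1$-Lipschitz gradient, and $F(\mathbf 0)-\inf F\le1$.

The case $\kappa=\infty$ is the one closest to [23], where only the objective is assumed smooth. A protocol is *$\alpha$-accurate* if it returns an $\alpha$-stationary point with probability at least $2/3$ whenever both assumptions hold. Privacy is required for all losses that satisfy Assumption 4.1. The rates depend on $\kappa$ through

$$k=\min\{\kappa/\alpha,\ 1/\alpha^2\}.$$

### 4.1 Convergence Rate of One-Pass DP-FTRL

**Proposition 4.3.** Iteration (1), started at $\mathbf 0$, satisfies
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac2{\gamma n}+\gamma^2\sigma_{\mathbf B}^2+\gamma .$$

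*Proof.* This is the virtual-sequence argument discussed in [23]. The points $\mathbf y_t=\mathbf x_t+\gamma\mathbf b_t^\top\mathbf Z$ satisfy $\mathbf y_{t+1}=\mathbf y_t-\gamma\nabla f(\mathbf x_t,z_{t+1})$, and $z_{t+1}$ is independent of $(\mathbf x_t,\mathbf y_t)$. Smoothness gives
$$\mathbb EF(\mathbf y_{t+1})\le\mathbb EF(\mathbf y_t)-\tfrac\gamma2\mathbb E\|\nabla F(\mathbf x_t)\|^2+\tfrac\gamma2\mathbb E\|\mathbf x_t-\mathbf y_t\|^2+\tfrac{\gamma^2}2 .$$
Sum over $t$. ∎

With the tree factorization and $\gamma=c\min\{\alpha/\sigma_{\mathbf B},\alpha^2\}$, a uniformly random iterate is $\alpha$-accurate for $n=\tilde O(\sqrt d/(\varepsilon\alpha^3)+\alpha^{-4})$.

### 4.2 Main Results and Proof Ideas

**Theorem 4.4 (Lower bounds).** Let $\alpha\le c$, $\delta\le1/n$, $\Lambda=\log(nM/\alpha)$ and $d\ge Ck^2\Lambda$. Every $\alpha$-accurate protocol has
$$n\ge c\,\max\Big\{\frac{\sqrt{kd}}{\alpha\varepsilon},\ \frac{k\sqrt d}{\alpha E\sqrt\Lambda}\Big\}.$$
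If participation is public, it also has
$$n\ge c\,\frac{k\sqrt d}{\alpha\varepsilon\sqrt E}.$$

**Theorem 4.5 (Upper bounds).** Let $\alpha\le1$ and $d\ge\alpha^{-4}$. For every $E\ge1$ there is an $\alpha$-accurate public protocol with
$$n=\tilde O\Big(\frac{\sqrt{kd}}{\alpha\varepsilon}+\frac{k\sqrt d}{\alpha\varepsilon\sqrt E}\Big).$$
For every $E\ge C\log(2d/(\alpha\varepsilon\delta))$ there is an $\alpha$-accurate secret protocol with
$$n=\tilde O\Big(\frac{\sqrt{kd}}{\alpha\varepsilon}+\frac{k\sqrt d}{\alpha E}\Big).$$
Both run in polynomial time and have $M=\operatorname{poly}(1/\alpha)$.

The theorems match when $d\ge C\alpha^{-4}\Lambda$ and $\delta\le1/n$. Solving for $\alpha$ at $\kappa=\infty$ and $\kappa=1$ gives the table in Section 1.

**Corollary 4.6.** In this range, and up to logarithmic factors:

1. For $E$ as in the second part of Theorem 4.5, $E$ secret participations give the same sample complexity as $(E/\varepsilon)^2$ public ones.
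2. The best sample complexity requires $\tilde\Theta(k)$ public participations per user, but only $\tilde\Theta(1+\varepsilon\sqrt k)$ secret ones.
3. For $\kappa=\infty$, tree-based DP-FTRL is optimal among all public protocols with $E=1$.

The lower bound, proved in Appendix A, uses a loss with $\Theta(k)$ consecutive stages. Stage $j$ has a lock that opens only near a hidden vector $\mathbf u_j$. Each user holds a very noisy copy of $\mathbf u_j$, and this copy appears in the user's gradients only once lock $j-1$ is open. Opening a lock forces a total correlation of order $1/\alpha$ with the users' noise.

A user can contribute to at most $E$ locks. When participation is public, an attacker knows which ones. Privacy then limits that user's total correlation to $O(\varepsilon\sqrt{E/d})$, and so $n\varepsilon\sqrt{E/d}\gtrsim k/\alpha$. Two further points need care. A protocol could use long queries to magnify a weak correlation, so we place the locks in a separate bounded variable. The opening query is also selected using $\mathbf u_j$ itself, so we replace it by a smoothly stopped average of queries.

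## 5 Finding an Optimal Method

Once a user has participated, that user's gradients are no longer unbiased for $\nabla F$. Privacy alone bounds the bias by $O(\varepsilon)$, which can be far larger than $\alpha$. The next result removes the bias by reweighting users. It is proved in Appendix B.

**Proposition 5.1 (Reusable mean estimator).** Let $a,\beta\in(0,1]$. There is an $(\varepsilon,\delta)$-DP mechanism that receives $K$ adaptively chosen functions $q$ with values in the unit ball of $\mathbb R^d$. With probability at least $1-\beta$, it estimates every $\mathbb E_Pq$ within Euclidean distance $a$. It uses
$$\tilde O\Big(\frac{\sqrt{Kd}}{a\varepsilon}+\frac{\sqrt K}{a^2}+\frac1{a^2\varepsilon}+\frac1{a^3}\Big)\tag{2}$$
users, each participating publicly once per query. For $E\ge C\log(2Kd/(a\varepsilon\delta\beta))$, it can instead be run with at most $E$ secret participations per user, after adding
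$$\tilde O\Big(\frac1E\Big[\frac{K\sqrt d}a+\frac K{a^2}+\frac1{a^4}\Big]\Big)\tag{3}$$
users.

*Proof of Theorem 4.5.* Let $\eta=\alpha/2$ and $\mathbf x_0=\mathbf 0$. Given an estimate $\mathbf g_t$, output $\mathbf x_t$ if $\|\mathbf g_t\|\le3\alpha/4$. Otherwise set $\mathbf x_{t+1}=\mathbf x_t-\eta\mathbf g_t/\|\mathbf g_t\|$. Suppose that $\|\mathbf g_t-\nabla F(\mathbf x_t)\|\le\alpha/4$ for all $t$. Then the output is $\alpha$-stationary, and each step decreases $F$ by at least $\eta\alpha/2-\eta^2/2=\alpha^2/8$. We may therefore stop after $\lceil8/\alpha^2\rceil+1$ iterations.

Let $h\ge0$ be the largest integer with $2^h\eta\kappa\le1$, or $0$ if there is none. Split time into phases of length $2^h$. There are $O(k)$ phases. Each position $r\in\{0,\dots,2^h-1\}$ within a phase gets its own estimator and its own users.

At position $0$, let $\mathbf g_t$ be the estimate of the mean of $\nabla f(\mathbf x_t,\cdot)$, and put $\rho_0=1$. At position $r\ge1$, let $l$ be the largest power of two dividing $r$, and put $\rho_r=\kappa\eta l$. Set
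$$\mathbf g_t=\mathbf g_{t-l}+\rho_r\cdot\Big[\text{estimated mean of }\frac{\nabla f(\mathbf x_t,\cdot)-\nabla f(\mathbf x_{t-l},\cdot)}{\rho_r}\Big].$$
These queries have norm at most one. Each $\mathbf g_t$ is a sum of at most $h+1$ scaled estimates, so accuracy $a_r=\alpha/(4(h+1)\rho_r)\le1$ suffices at position $r$. We have $\rho_r\le1$ and $\sum_r\rho_r\le1+h/2$. Hence $\sum_ra_r^{-p}=\tilde O(\alpha^{-p})$ for $1\le p\le4$. Up to logarithms, all positions together cost as much as one estimator of accuracy $\alpha$.

For public participation, replace all estimators and their users after every $K=\min\{E,\lceil k\rceil\}$ phases. This multiplies (2) by $O(k/K)$, and the first term of (2) dominates because $d\ge\alpha^{-4}$. For secret participation, keep the same estimators throughout, so that $K=O(k)$. Since $k\ge1/\alpha$, the total of (3) is $\tilde O(k\sqrt d/(\alpha E))$.

Each user belongs to a single estimator, and the rest of the protocol only chooses that estimator's queries. This gives privacy. A union bound with $\beta=c\alpha^2$ gives accuracy. ∎

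## 6 Conclusion

For smooth non-convex losses in high dimension, we have found the optimal accuracy of private protocols at every participation level. DP-FTRL is optimal in the one-pass setting for which it was designed, when only the objective is smooth. Matching amplified training, however, requires quadratically more participation, whatever the noise correlation.

Our lower bounds use the privacy of the broadcast messages. They do not settle the rate for centralized algorithms that keep all iterates hidden. The optimal rates in lower dimension, and the exact logarithmic factors, are also not determined here.

## Appendix A. Proof of Theorem 4.4

### A.1 The Hard Losses

Fix smooth functions, with bounded first and second derivatives, as follows.

- $\Gamma,\Psi:\mathbb R\to[0,1]$ are non-decreasing. $\Gamma$ is $0$ below $1/4$ and $1$ above $1/2$. $\Psi$ is $0$ below $3/4$ and $1$ above $1$.
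- $\Phi:\mathbb R\to[0,6]$ is non-decreasing, with $\Phi'=1$ on $[-3,1]$ and $\Phi'=0$ outside $[-4,2]$.
- $\chi$ is convex, vanishes below $2$, and has $\chi'=1$ above $3$.
- $\rho(\mathbf y)=\varrho(\|\mathbf y\|)\,\mathbf y/\|\mathbf y\|$, where $\varrho(s)=s$ on $[0,3]$, $0\le\varrho'\le1$ and $\varrho\le4$.

Let $D=\lfloor d/2\rfloor$ and split the variable as $(\mathbf y,\mathbf y')\in\mathbb R^D\times\mathbb R^D$, ignoring any spare coordinate. Take orthonormal vectors $\mathbf w_1,\dots,\mathbf w_K$ and arbitrary vectors $\mathbf u_j,\boldsymbol\mu_j$ in $\mathbb R^D$. With $R=C_0K$ for a large constant $C_0$, define
$$t_0=1,\qquad t_j=\langle\mathbf w_j,R\rho(\mathbf y/R)\rangle,\qquad\mathbf v=\rho(\mathbf y'),$$
$$\theta_j=1-\Gamma\Big(\sum_{l\ge j}\Gamma(t_l)\Big),\qquad g_j=1-\Gamma(8\|\mathbf v-\mathbf u_j\|^2),\qquad h_j=\frac{8+\|\mathbf v\|^2/2-\langle\boldsymbol\mu_j,\mathbf v\rangle}{24},$$
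$$B_j=1-\theta_jh_j+\Phi(t_j)\big(1-\theta_j(1-g_j)\big),$$
$$H=R\chi(\|\mathbf y\|/R)+\chi(\|\mathbf y'\|)+\sum_{j=1}^K\chi(-t_j)-\sum_{j=1}^K\Psi(t_{j-1})B_j .$$
Here $\theta_j$ marks the current stage, $g_j$ is its lock, and $h_j$ is the hint.

**Lemma A.1.** Let $\mu=1+\max_j\|\boldsymbol\mu_j\|$.

(i) $\|\nabla H\|\le C(\sqrt K+\mu)$ and $\|\nabla^2H\|\le C\mu$.

(ii) Suppose that $\|\mathbf u_j\|\in[0.9,1.1]$ and $\|\boldsymbol\mu_j-\mathbf u_j\|\le0.01$ for all $j$. Then $H(\mathbf 0)-\inf H\le7K$, and $\|\nabla H\|\ge1/500$ wherever $t_K<1$.

*Proof.* (i) As a function of $t$, the part of $H$ not involving any $\theta_j$ has bounded partial derivatives and a bounded tridiagonal Hessian. The remaining part is $\sum_j\Psi(t_{j-1})\theta_j[h_j+(1-g_j)\Phi(t_j)]$. Its $j$th term is supported in
$$\Big\{t_{j-1}\ge\tfrac34,\ \sum_{l\ge j}\Gamma(t_l)\le\tfrac12\Big\},$$
and these closed sets are disjoint. Since $\Gamma\ge0$, we have $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. Thus $\sum_{l\ge j}\Gamma'(t_l)^2\le C$ on the $j$th set, and the gradient and Hessian of the $j$th term in $(t,\mathbf v)$ are $O(\mu)$. The chain rule gives (i), because $\mathbf y\mapsto t$ is $1$-Lipschitz and has second derivative $O(1/R)$.

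(ii) Now $h_j\in[0,1]$, so $B_j\in[0,7]$. This bounds the gap. It also shows that each $\Psi(t_{j-1})B_j$ is non-decreasing in every coordinate of $t$.

First let $\|\mathbf y\|\ge3R$. The partial derivative of $\sum_j\Psi(t_{j-1})B_j$ in $t_l$ is bounded, and it vanishes when $|t_l|>4$. Also $-t_l\chi'(-t_l)\ge0$. Hence $\langle t,\nabla_tH\rangle\ge-CK$. The radial derivative in $\mathbf y$ is therefore at least $1-CK/R\ge1/2$.

Now let $\|\mathbf y\|<3R$, and let $j$ be the first index with $t_j<1$. Then $\Psi(t_{j-1})=1$. If $\theta_j(1-g_j)\le1/2$, monotonicity gives
$$\partial_{t_j}H\le-\chi'(-t_j)-\tfrac12\Phi'(t_j)\le-\tfrac12 .$$
The derivative along $\mathbf w_j$ is then at most $-1/2+1/(2R)\le-1/4$.

Otherwise $\theta_j>1/2$ and $g_j<1/2$, so $\|\mathbf v-\mathbf u_j\|\ge0.17$. By the disjointness above, $H$ depends on $\mathbf y'$ only through
$$\chi(\|\mathbf y'\|)+\theta_j\big[h_j+(1-g_j)\Phi(t_j)\big].$$
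If $\|\mathbf y'\|\le2$, the derivative in the direction of $\mathbf y'-\mathbf u_j$ is at least $(0.17-0.01)/48$. If $\|\mathbf y'\|>2$, then $g_j$ vanishes nearby. The radial derivative is then at least $(2-1.11)/48$ for $\|\mathbf y'\|\le3$, and at least $1$ beyond. ∎

Draw the frame $(\mathbf w_j)$ uniformly, and independently draw $\mathbf u_j\sim N(0,I/D)$. User $i$ holds
$$\mathbf z_{ij}=\lambda\mathbf u_j+\boldsymbol\xi_{ij}\qquad(j\le K),$$
with independent $\boldsymbol\xi_{ij}\sim N(0,I/D)$. The user's loss is $1000\alpha\ell\,H(\mathbf x/\ell)$, where $\lambda\boldsymbol\mu_j$ is the projection of $\mathbf z_{ij}$ onto the ball of radius $2$. We set
$$\lambda=C_1\alpha,\qquad\ell=\max\{1/\kappa,\ C_1\alpha\},\qquad K=\lfloor1/(7000\alpha\ell)\rfloor=\Theta(k).$$

For large $C_1$ and small $\alpha$, Lemma A.1(i) shows that these losses always satisfy Assumption 4.1. Since $H$ is affine in the $\boldsymbol\mu_j$, the population loss is obtained by replacing each $\boldsymbol\mu_j$ with its mean. If all $\|\mathbf u_j\|\in[0.9,1.1]$, that mean is within $e^{-cD}/\lambda\le0.01$ of $\mathbf u_j$. Assumption 4.2 then holds, and every $\alpha$-stationary point has $t_K\ge1$.

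### A.2 The Locks Open in Order

For the analysis, run every user's local program in every round, whether or not the user participates. Treat the output as one last query by a dummy user. This gives at most $Q=nM^2+1$ queries. Order them by round, then by user, then by position.

Let $r(m)$ be the round of query $m$, and let $\mathbf v_m$ be its value of $\mathbf v$, so that $\|\mathbf v_m\|\le4$. The query *hits* lock $j$ if $\|\mathbf v_m-\mathbf u_j\|\le1/4$. It *reads* stage $j$ if $t_{j-1}>1/5$. An answer to user $i$ depends on $\mathbf z_{ij}$ only if the query reads stage $j$.

Let $\Xi=\max_{i,j}\|\boldsymbol\xi_{ij}\|$. Let $\mathcal G$ be the event that:

- $\Xi\le2$ and all $\|\mathbf u_j\|\in[0.9,1.1]$;
- for each $j\ge1$, every query that has $t_j>1/5$ or hits lock $j+1$ comes after a hit of lock $j$.

**Lemma A.2.** $\Pr[\mathcal G^c]\le1/(100n^2)$ and $\mathbb E[\Xi\,\mathbf 1_{\mathcal G^c}]\le1/n$.

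*Proof.* Consider an idealized run with a counter $p$, initially $0$. At each query, first increase $p$ by one if the query hits lock $p+1$. Then answer with $t_l$ and $g_l$ replaced by zero for all $l>p$.

Suppose that each query, arriving at counter value $p$, has $|t_l|\le1/5$ for all $l>p$ and misses every lock $l\ge p+2$. Then the idealized answers equal the true ones, and the ordering property holds.

A query, together with the event that it arrives at counter value $p$, is determined by the server's randomness, $\mathbf w_{\le p}$, $\mathbf u_{\le p+1}$ and the $\mathbf z_{il}$ with $l\le p+1$. Given these, each later $\mathbf w_l$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. Each $\mathbf u_l$ with $l\ge p+2$ is still an independent Gaussian. So each of the conditions fails with probability at most $2e^{-cD/R^2}$.

Since $D\ge CR^2\Lambda$, a union bound and Gaussian norm concentration give the first claim. The second follows from Cauchy–Schwarz and $\mathbb E\Xi^2\le4$. ∎

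Consequently, an $\alpha$-accurate protocol hits all $K$ locks, with $\mathcal G$ holding, with probability at least $0.6$.

### A.3 Opening a Lock Requires Correlation

Define weights
$$e_{jm}=(1000Q)^{1-16\|\mathbf v_m-\mathbf u_j\|^2},\qquad\omega_{jm}=\min\Big\{e_{jm},\ \Big(1-\sum_{m'<m}e_{jm'}\Big)_+\Big\}.$$
For each $j$, the weights $\omega_{jm}$ sum to at most one. At the first hit of lock $j$ their sum has reached one, and all later weights vanish. Write $X_{ijm}=\langle\mathbf v_m,\boldsymbol\xi_{ij}\rangle$, so that $|X_{ijm}|\le4\Xi$.

**Lemma A.3.** For every $j$, $\ \mathbb E\sum_{i,m}\omega_{jm}X_{ijm}\ge1/(8\lambda)$.

*Proof.* Let $\boldsymbol\varphi=\sum_m\omega_{jm}\mathbf v_m$. Condition on all the $\mathbf z$'s, the $\mathbf w$'s, the other $\mathbf u$'s and the server's randomness. The run with $g_j$ replaced by zero does not depend on $\mathbf u_j$. Its queries agree with the true ones up to and including the first hit of lock $j$, so both runs give the same $\boldsymbol\varphi$.

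We may therefore differentiate $\boldsymbol\varphi$ in $\mathbf u_j$ with the $\mathbf v_m$ held fixed. It is locally Lipschitz. We have $\|\nabla e_{jm}\|\le C\Lambda(1+\|\mathbf u_j\|)e_{jm}$. Every nonzero weight equals $e_{jm}$, except possibly the last, which equals one minus the sum of the earlier ones. Hence $|\operatorname{div}\boldsymbol\varphi|\le C\Lambda(1+\|\mathbf u_j\|)$ almost everywhere.

The conditional density of $\mathbf u_j$ is proportional to $\exp\big(-\frac D2(\|\mathbf u\|^2+\sum_i\|\mathbf z_{ij}-\lambda\mathbf u\|^2)\big)$. Integration by parts gives
$$\lambda\sum_i\mathbb E\langle\boldsymbol\varphi,\boldsymbol\xi_{ij}\rangle=\mathbb E\langle\boldsymbol\varphi,\mathbf u_j\rangle-\frac1D\,\mathbb E\operatorname{div}\boldsymbol\varphi .$$
The last term is at most $0.05$ in absolute value.

Queries with $\|\mathbf v_m-\mathbf u_j\|^2>1/8$ have total weight at most $0.001$. When $\|\mathbf u_j\|\in[0.9,1.1]$, every other query has $\langle\mathbf v_m,\mathbf u_j\rangle\ge0.4$. Thus $\langle\boldsymbol\varphi,\mathbf u_j\rangle\ge0.4\cdot\mathbf 1[\text{lock }j\text{ is hit}]-0.005$ in that case. Other values of $\|\mathbf u_j\|$ contribute at most $Ce^{-cD}$ in absolute value. Hence $\mathbb E\langle\boldsymbol\varphi,\mathbf u_j\rangle\ge0.2$. ∎

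An attacker who targets user $i$ cannot compute that user's queries. So let $\omega^i_{jm}$ be the weights obtained after setting $e_{jm}=0$ on the queries of user $i$. These are functions of $\Pi$, $\mathbf w$, $\mathbf u$ and the other users' data.

This change does not decrease the weight of any other query, and it does not increase the total weight. So $\sum_m|\omega^i_{jm}-\omega_{jm}|$ is at most twice the original weight of user $i$'s queries. Therefore
$$\sum_{i,m}|\omega^i_{jm}-\omega_{jm}|\le2\qquad\text{for each }j.\tag{4}$$
Together with Lemma A.3, for small $\alpha$ this gives
$$S:=\mathbb E\sum_{i,j,m}\omega^i_{jm}X_{ijm}\ge\frac K{8\lambda}-16K\ge\frac{cK}\alpha .\tag{5}$$

Let $I_{ijm}$ indicate that user $i$ read stage $j$ *while participating* in a round before $r(m)$. Let $Y$ be any bounded function of $\pi_1,\dots,\pi_{r(m)}$, $\mathbf w$, $\mathbf u$ and the other users' data. Then
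$$\mathbb E\big[Y(1-I_{ijm})\,\omega^i_{jm}X_{ijm}\big]=0.\tag{6}$$
Indeed, changing $\boldsymbol\xi_{ij}$ does not change $I_{ijm}$. When $I_{ijm}=0$, it does not change those messages either. The vector multiplying $\boldsymbol\xi_{ij}$ is therefore independent of it. In particular,
$$S=\mathbb E\sum_{i,j,m}I_{ijm}\,\omega^i_{jm}X_{ijm}.\tag{7}$$

### A.4 Privacy Limits Correlation

**Lemma A.4.** Let the vectors $\boldsymbol\varphi_{ij}$ have norm at most $4$ and be functions of $\Pi$, $\mathbf w$, $\mathbf u$ and the data of users other than $i$. Suppose that, for each $i$ and on every possible transcript, at most $N$ of them are nonzero. Then
$$\mathbb E\sum_{i,j}\langle\boldsymbol\varphi_{ij},\boldsymbol\xi_{ij}\rangle\le5n\varepsilon\sqrt{N/D}+CK.$$

*Proof.* Let $T_i=\sum_j\langle\boldsymbol\varphi_{ij},\boldsymbol\xi_{ij}\rangle$, set to zero if some $\|\boldsymbol\xi_{ij}\|>2$. Then $|T_i|\le8K$. By Lemma A.2, the truncation changes the mean by at most $4K/n$.

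Define $T_i'$ in the same way from a run in which user $i$'s data is resampled, while keeping the original $\boldsymbol\xi_{ij}$ in the inner products. Then $T_i'$ is symmetric and $\mathbb E(T_i')^2\le16N/D$. Apply DP to the positive and negative parts to get
$$\mathbb ET_i\le(e^\varepsilon-e^{-\varepsilon})\,\mathbb E(T_i')_++16K\delta\le5\varepsilon\sqrt{N/D}+16K/n .$$
Sum over $i$. ∎

We now bound $S$ in three ways. In each case, the additive term $CK$ is absorbed by (5) when $\alpha$ is small.

**Unlimited participation.** Lemma A.4 with $N=K$ gives $S\le5n\varepsilon\sqrt{K/D}+CK$. Hence $n\ge c\sqrt{kd}/(\alpha\varepsilon)$.

**Secret participation.** Call user $i$ *exceptional* if $|X_{ijm}|>C\sqrt{\Lambda/D}$ for some $j$ and some query $m$ of another user. After resampling user $i$'s data, this has probability at most $1/(3n)$. By DP, its true probability is at most $2/n$.

Let $\tau_j$ be the round of the first hit of lock $j$, with $\tau_0=1$. On $\mathcal G$ these rounds are non-decreasing. Moreover, $I_{ijm}\omega_{jm}>0$ implies that user $i$ participated during $[\tau_{j-1},\tau_j)$. This happens for at most $E$ values of $j$.

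In (7), replace $\omega^i_{jm}$ by $\omega_{jm}$ on the other users' queries. By (4), this costs at most $CK$. On $\mathcal G$, each ordinary user then contributes at most $CE\sqrt{\Lambda/D}$, and each exceptional user at most $8K$. By Lemma A.2, the event $\mathcal G^c$ contributes at most $4K$ in total. Therefore $S\le CnE\sqrt{\Lambda/D}+CK$, and $n\ge ck\sqrt d/(\alpha E\sqrt\Lambda)$.

**Public participation.** Let $\sigma^i_j$ be the first round in which a user other than $i$ hits a lock of index at least $j$, with $\sigma^i_0=1$. Let $J_{ijm}$ indicate that $r(m)\le\sigma^i_j$ and that user $i$ participates during $[\sigma^i_{j-1},r(m))$.

Because participation is public, $J_{ijm}$ is an admissible choice of $Y$ in (6). The intervals $[\sigma^i_{j-1},\sigma^i_j)$ are disjoint, so for each $i$ the indicator is nonzero for at most $E$ values of $j$. By (6) and Lemma A.4,
$$\mathbb E\sum_{i,j,m}I_{ijm}J_{ijm}\,\omega^i_{jm}X_{ijm}=\mathbb E\sum_{i,j,m}J_{ijm}\,\omega^i_{jm}X_{ijm}\le5n\varepsilon\sqrt{E/D}+CK .$$

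It remains to bound the terms of (7) with $I_{ijm}=1$ and $J_{ijm}=0$. On $\mathcal G$ there are two cases.

- $r(m)>\sigma^i_j$. Then lock $j$ has already been hit, so $\omega_{jm}=0$. By (4), these terms have total weight at most $2$ per stage.
- User $i$ read stage $j$ in a round before $\sigma^i_{j-1}$. Then user $i$ was the first to hit lock $j-1$. Only one user can be first, so these terms have total weight at most $1$ per stage.

These terms and the event $\mathcal G^c$ contribute at most $CK$. Thus $S\le5n\varepsilon\sqrt{E/D}+CK$, and (5) gives $n\ge ck\sqrt d/(\alpha\varepsilon\sqrt E)$. ∎

## Appendix B. Proof of Proposition 5.1

### B.1 Useful Facts

We use four standard results.

1. Adding $N(0,\nu^2I)$ to a statistic of sensitivity $s$ is $(\varepsilon_0,\delta_0)$-DP, provided $\varepsilon_0=s\sqrt{2\log(1.25/\delta_0)}/\nu<1$ [15].
2. Running such a mechanism on a secret uniform subset of $b$ out of $m$ users is $(2b\varepsilon_0/m,\delta_0)$-DP [4].
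3. Consider at most $N$ releases that are $(\varepsilon_i,\delta_0)$-DP given the past, with adaptively chosen $\varepsilon_i$ satisfying $\sum_i\varepsilon_i^2\le V$. Together they are $(\sqrt{2V\log(1/\delta_0)}+V/2,\ (N+1)\delta_0)$-DP [30].
4. A Hilbert-space martingale with $m$ increments of norm at most $s$ has norm above $u$ with probability at most $2e^{-u^2/(2ms^2)}$ [26]. Through the Doob martingale, this also covers sampling without replacement.

Write $A[h]$ for the average of $h$ over a sample $A$, and $P[h]$ for its population mean. The next lemma follows the posterior-based approach of [21].

**Lemma B.1.** Let $\Pi$ be $(\varepsilon_1,\delta_1)$-DP in $A\sim P^m$. Let $h$ be a vector-valued function determined by $\Pi$, with $\|h\|\le1$. With probability at least $1-\beta_1$,
$$\|A[h]-P[h]\|\le(e^{\varepsilon_1}-1)P[\|h\|]+4\delta_1/\beta_1+\sqrt{8\log(4/\beta_1)/m}.$$

*Proof.* Let $P_i$ be the conditional law of $z_i$ given $Y_i=(\Pi,z_1,\dots,z_{i-1})$. By DP, the joint law of $(Y_i,z_i)$ and the product of its marginals satisfy the DP inequality in both directions. Therefore $|P_i-P|\le(e^{\varepsilon_1}-1)P+\mu_i$, where $\mu_i$ is a random measure of expected mass at most $2\delta_1$. Apply Markov's inequality to the average of these masses, and Fact 4 to the increments $h(z_i)-P_i[h]$. ∎

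### B.2 The Estimator

In this appendix, put
$$\tau=a/9,\qquad J=\lceil4/\tau^2\rceil,\qquad N=K+J,\qquad\Lambda=\log\frac{2Kd}{a\varepsilon\delta\beta}.$$
Choose the following parameters in order, each with a sufficiently large constant:
$$\nu=\frac\tau{C\sqrt\Lambda},\qquad b=\frac{C\Lambda}{\tau^2},\qquad b'=b+\frac{C\Lambda\sqrt d}\tau,\qquad m=C\Lambda^{3/2}\Big(\frac{\sqrt{Kd}}{\tau\varepsilon}+\frac{\sqrt N}{\tau\min\{\tau,\varepsilon\}}\Big).$$
Use two disjoint groups $A$ and $A'$ of $m$ users each. This agrees with (2).

Maintain a public score function $s(z)$, initially zero, and weights $w=1+\operatorname{clip}_{[-1/2,1/2]}(s)$. On receiving a query $q$, proceed as follows.

1. **Check.** Secretly sample $b$ users from each group. Let $\hat\Delta$ be the average of $wq$ on the first sample minus the average of $q$ on the second. Let $\bar\Delta$ be the projection of $\hat\Delta$ onto the ball of radius $\tau$. Release $y=\|\hat\Delta\|+N(0,\nu^2)$ and $\mathbf e=\bar\Delta+N(0,\nu^2I)$.
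2. **Correct.** If $y>5\tau$, let $u(z)=\operatorname{clip}_{[-2\tau,2\tau]}\langle\mathbf e,q(z)\rangle$ and replace $s$ by $s-u/4$. Abort if this is the $J$th correction overall. Otherwise return to step 1.
3. **Answer.** If $y\le5\tau$, secretly sample $b'$ users from $A$. Release their average of $wq$ plus $N(0,\nu^2I/d)$.

The noise in $\mathbf e$ has norm about $\nu\sqrt d$, but only its one-dimensional projections are used. This is why the cost of corrections does not grow polynomially with $d$.

### B.3 Privacy and Participation

Take $\delta_0=e^{-C\Lambda}$. By Facts 1 and 2, each of the at most $N$ checks has privacy parameter $C\Lambda/(m\tau)$. Each of the $K$ answers has parameter $C\Lambda\sqrt d/(m\tau)$ and involves only $A$.

By Fact 3, the transcript has privacy parameter at most $\min\{\varepsilon,1/4\}$ for $A$, and at most $\min\{\varepsilon,\tau/10\}$ for $A'$. Its additive parameter $(N+1)\delta_0$ can be made smaller than any fixed power of $a\delta\beta/(2K)$.

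In the public version, all $2m$ users report $q(z)$ once per query, and the server samples internally. It computes the scores from the stored reports.

In the secret version, only the sampled users participate. They evaluate $q$ and the at most $J$ earlier queries that define $s$. Increase $m$ to at least $6(Nb+Kb')/E$, which costs (3). A Chernoff bound shows that a given user exceeds $E$ participations with probability at most $2^{-E}$. Abort if any user would do so. The assumed lower bound on $E$ makes this probability at most $\min\{\delta,\beta\}/10$ on every dataset, so the mechanism remains $(\varepsilon,\delta)$-DP.

### B.4 Accuracy

At each check, let $\Delta=A[wq]-P[q]$. With probability at least $1-\beta/2$, the following hold throughout the run.

- (a) $\|\hat\Delta-\Delta\|\le\tau$.
- (b) $\big|y-\|\hat\Delta\|\big|\le\tau$ and $|\langle\mathbf e-\bar\Delta,\Delta\rangle|\le\tau\|\Delta\|/5$.
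- (c) The clipping error $\phi=|u-\langle\mathbf e,q\rangle|$ satisfies $A[\phi]+P[\phi]\le\tau^2/3$.
- (d) Each answer is within $2\tau$ of $A[wq]$.

Statement (a) follows from Fact 4 for the two subsamples and Lemma B.1 for $A'$. Statements (b) and (d) follow from Gaussian tail bounds and Fact 4. For (c), note that $|\langle\bar\Delta,q(z)\rangle|\le\tau$. For each $z$, the mean of $\phi(z)$ over the fresh noise is therefore at most $\nu e^{-\tau^2/(2\nu^2)}$, and Markov's inequality applies.

When a check passes, $\|\Delta\|\le7\tau$, so the answer has error at most $9\tau=a$. It remains to rule out $J$ corrections. Define
$$\psi(x)=\int_0^x\big(1+\operatorname{clip}_{[-1/2,1/2]}(x')\big)\,dx',\qquad V(s)=A[\psi(s)]-P[s].$$
Then $V(0)=0$, $w=\psi'(s)$, and $\psi'$ is $1$-Lipschitz.

**Each correction decreases $V$.** At a correction, $\|\hat\Delta\|\ge4\tau$. By (a) and (b),
$$\langle\mathbf e,\Delta\rangle\ge\tau(\|\hat\Delta\|-\tau)-\tfrac\tau5(\|\hat\Delta\|+\tau)\ge2\tau^2 .$$
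By (c), $A[wu]-P[u]\ge3\tau^2/2$. Since $|u|\le2\tau$,
$$V(s-u/4)\le V(s)-\tfrac38\tau^2+\tfrac18\tau^2=V(s)-\tfrac14\tau^2 .$$
After $J$ corrections we would have $V\le-1$.

**Privacy bounds $V$ from below.** The final score is determined by the transcript. It satisfies
$$|\psi(s)|\le\tfrac32|s|\le5/\tau,\qquad\psi(s)-s\ge|s|/2-1/8 .$$
Apply Lemma B.1 to $h=\tau\psi(s)/5$ on $A$, with $\beta_1=\beta/4$. Our parameters make its last two terms sum to at most $\tau/10$. Hence
$$V(s)\ge P\Big[\frac{|s|}2-\frac18-\frac32(e^{1/4}-1)|s|\Big]-\frac12\ge-\frac58 .$$
So fewer than $J$ corrections occur, and all $K$ answers are accurate with probability at least $1-\beta$. ∎
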